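\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\CTL}{\textsf{CTL}}
\newcommand{\QCTL}{\textsf{QCTL}}
\newcommand{\QBF}{\textsf{QBF}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\All}{\mathbf{A}}
\newcommand{\Qu}{\mathbf{Q}}
\newcommand{\Until}{\mathbin{\mathbf{U}}}
\newcommand{\EX}{\mathbf{EX}\,}
\newcommand{\AX}{\mathbf{AX}\,}
\newcommand{\EF}{\mathbf{EF}\,}
\newcommand{\AG}{\mathbf{AG}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\tr}[2]{\widehat{#1}^{\,#2}}
\newcommand{\unf}[1]{\overline{\theta}^{\,#1}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\dom}{\mathrm{dom}}

\title{Short proofs for the reduction\\ from \QCTL\ model-checking to \QBF}
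\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hossain and Laroussinie translate the model-checking problem for quantified \CTL\ (\QCTL), over finite Kripke structures and under the structure semantics, into the validity problem for \QBF. We give a short proof of their correctness theorem for this translation. A known lemma on least fixpoints, reproved here in three lines, lets one equation treat both until modalities and both directions of the equivalence. We also recover their prenex \QBF\ formula size $O(|\K|\cdot|\Phi|)$, for a structure $\K$ and a formula $\Phi$, by a different, one-pass reduction. It needs no normal form for \QCTL, but it may use more quantifier alternations than theirs.
\end{abstract}

\section{Introduction}

The temporal logic \CTL~\cite{CE82} describes the branching behaviour of a system. Its extension \QCTL\ can also quantify over atomic propositions. Under the \emph{structure semantics} a quantified proposition ranges over the sets of states of the model; the logic is then essentially as expressive as monadic second-order logic, and its model-checking problem is \textsf{PSPACE}-complete (see~\cite{LM14}).

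Hossain and Laroussinie~\cite{HL19,HL20} solve this problem with solvers for quantified Boolean formulas (\QBF). All the reductions of~\cite{HL20} end with the same translation, whose correctness is the main theorem of that paper~\cite[Theorem~2]{HL20}. The only delicate rules are those for the until modalities, which unfold the structure depth-first while recording a set $X$ of visited states. The proof in~\cite[Appendix~A]{HL20}, the only one we know, reasons on paths. For $\Ex\Until$, it takes a simple witness path and runs a backward induction along it, and then extracts a path for the converse. For $\All\Until$, it outlines a separate argument about loops.

In this paper we prove the same theorem, for the same translation, by identifying what each intermediate formula of the unfolding means. If the until formula is the least fixpoint of $f$, then its unfolding with visited set $X$ is the least fixpoint of $Z\mapsto f(Z\setminus X)$. It is then enough to observe that adding a state to $X$ does not change the answer \emph{at that state}. The two modalities and the two directions are handled together, with no simple paths or loops to analyse. The other ingredient is the textbook description of until as a least fixpoint, which~\cite{HL20} uses elsewhere; its proof is recalled in Appendix~\ref{app-until}.

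The observation on visited states is not new. It is a variant of Winskel's \emph{reduction lemma}~\cite{Win91}, which goes back to Kozen~\cite{Koz83} and underlies local model-checking with fixpoints tagged by sets of states; see also~\cite{ASW94}. The closest work is that of Schuppe and Gurov~\cite{SG23}, who use tags and this lemma to show that a model-checking proof system for \CTL\ is sound and complete. Our contribution is to recognise the visited sets of~\cite{HL20} as such tags, and to draw the resulting proof.

The translation itself can have exponential size. The smallest reduction of~\cite{HL20} gives a prenex \QBF\ formula of size $O(|\K|\cdot|\Phi|)$. To reach this bound, the input is first put in prenex form using~\cite{LM14}, then in negation normal form, and is then flattened and rewritten once more. We show that a single recursion on $\Phi$ gives the same bound.

The paper is organised as follows. Section~\ref{sec-def} fixes the notation. Section~\ref{sec-mc} recalls the translation, proves the main theorem (Section~\ref{sec-unf}) and then gives the one-pass reduction (Section~\ref{sec-ptr}), on which the main theorem does not depend.

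\section{Definitions}
\label{sec-def}

\subsection{Kripke structures}

\begin{definition}
A \emph{Kripke structure} over a set $\AP$ of atomic propositions is a triple $\K=\langle V,E,\ell\rangle$. Here $V=\{x_0,\dots,x_n\}$ is a finite set of states, $E\subseteq V\times V$ gives every state at least one successor, and $\ell\colon V\to 2^{\AP}$. We put $|\K|=|V|+|E|$.
\end{definition}

A \emph{path} is an infinite sequence $\rho(0)\rho(1)\cdots$ of states that follows $E$, and $E^*$ is the reachability relation. The letter $\Qu$ stands for either path quantifier, $\Ex$ or $\All$. For $Z\subseteq V$, we write $\Pre_\Ex(Z)$ for the set of states with some successor in $Z$, and $\Pre_\All(Z)$ for the set of states with all their successors in $Z$.

\subsection{\QCTL}

\begin{definition}
The formulas of \QCTL\ are given, with $p\in\AP$, by
\[
\varphi,\psi ::= p \mid \neg\varphi \mid \varphi\vee\psi \mid \EX\varphi \mid \Ex\varphi\Until\psi \mid \All\varphi\Until\psi \mid \exists p.\,\varphi .
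\]
The size $|\varphi|$ is the number of nodes of the syntax tree in this grammar.
\end{definition}

An \emph{environment} is a partial map $\eps\colon\AP\to 2^V$ that records the values of the quantified propositions.

\begin{definition}
The set $\sem{\varphi}_\eps$ of states satisfying $\varphi$ is defined by
\begin{align*}
\sem{p}_\eps &= \eps(p) \text{ if } p\in\dom(\eps), \text{ and } \{x \mid p\in\ell(x)\} \text{ otherwise},\\
\sem{\neg\varphi}_\eps &= V\setminus\sem{\varphi}_\eps,
\qquad\qquad\ \sem{\varphi\vee\psi}_\eps = \sem{\varphi}_\eps\cup\sem{\psi}_\eps,\\
\sem{\EX\varphi}_\eps &= \Pre_\Ex(\sem{\varphi}_\eps),
\qquad\quad \sem{\exists p.\,\varphi}_\eps = \textstyle\bigcup_{W\subseteq V}\sem{\varphi}_{\eps[p\mapsto W]} .
\end{align*}
Moreover $x\in\sem{\Ex\varphi\Until\psi}_\eps$ (resp.\ $x\in\sem{\All\varphi\Until\psi}_\eps$) when some (resp.\ every) path $\rho$ from $x$ has a position $i$ with $\rho(i)\in\sem{\psi}_\eps$ and $\rho(j)\in\sem{\varphi}_\eps$ for all $j<i$. We write $\K,x\models_\eps\varphi$ for $x\in\sem{\varphi}_\eps$, and omit $\eps$ when it is empty.
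\end{definition}

In~\cite{HL20}, quantified propositions are assumed not to label $\K$. Our clause for $p$ then agrees with theirs, an undefined $\eps(p)$ being read as empty.

We also use $\wedge$, $\mathbf{AX}$, $\mathbf{EF}$ and $\mathbf{AG}$ with their usual definitions. Thus $\AX\varphi$ holds at $x$ iff $\varphi$ holds at every successor of $x$. Since every finite path can be prolonged, $\EF\varphi$ (resp.\ $\AG\varphi$) holds at $x$ iff $\varphi$ holds at some (resp.\ every) state reachable from $x$.

\subsection{Fixpoints}

By the Knaster--Tarski theorem~\cite{Tar55}, if $g\colon 2^V\to 2^V$ is monotone, there is a least set $Z$ with $g(Z)\subseteq Z$. This set, denoted $\mu g$, satisfies $g(\mu g)=\mu g$. The following description of until is classical~\cite{EC80,CE82}.

\begin{lemma}
\label{lem-until}
We have $\sem{\Qu\varphi\Until\psi}_\eps=\mu f$, where $f$ is the monotone map
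\[
f(Z)=\sem{\psi}_\eps\cup\bigl(\sem{\varphi}_\eps\cap\Pre_\Qu(Z)\bigr).
\]
\end{lemma}

\section{Model-checking \QCTL}
\label{sec-mc}

We fix a Kripke structure $\K=\langle V,E,\ell\rangle$. \QBF\ formulas are built from variables and the constants $\top,\bot$ with $\neg,\vee,\wedge,\Rightarrow$ and Boolean quantifiers. Their size is their number of symbols, a variable counting as one symbol.

\subsection{Overview}

A quantified proposition $p$ is represented by one Boolean variable $p^x$ for each state $x$. An environment $\eps$ gives the valuation $v_\eps$ in which $p^x$ is true iff $p\in\dom(\eps)$ and $x\in\eps(p)$. Table~\ref{tab-tr} recalls the translation $\tr{\theta}{x,P}$ of~\cite[Table~2]{HL20}, where $x$ is the current state and $P$ is the set of propositions quantified so far. The auxiliary formulas $\unf{x,P,X}$ are well defined because $X$ grows strictly at each recursive call.

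\begin{table}[ht]
\begin{gather*}
\tr{p}{x,P}=\begin{cases}
p^x & \text{if } p\in P\\
\top & \text{if } p\notin P,\ p\in\ell(x)\\
\bot & \text{otherwise}
\end{cases}
\qquad\quad
\begin{aligned}
\tr{\neg\varphi}{x,P}&=\neg\tr{\varphi}{x,P}\\
\tr{\exists p.\varphi}{x,P}&=\exists p^{x_0}\dots\exists p^{x_n}.\,\tr{\varphi}{x,P\cup\{p\}}
\end{aligned}\\[1ex]
\tr{\varphi\vee\psi}{x,P}=\tr{\varphi}{x,P}\vee\tr{\psi}{x,P}
\qquad\quad
\tr{\varphi\wedge\psi}{x,P}=\tr{\varphi}{x,P}\wedge\tr{\psi}{x,P}\\[1ex]
\tr{\EX\varphi}{x,P}=\bigvee_{(x,y)\in E}\tr{\varphi}{y,P}
\qquad\quad
\tr{\AX\varphi}{x,P}=\bigwedge_{(x,y)\in E}\tr{\varphi}{y,P}\\
\tr{\EF\varphi}{x,P}=\bigvee_{(x,y)\in E^*}\tr{\varphi}{y,P}
\qquad\quad
\tr{\AG\varphi}{x,P}=\bigwedge_{(x,y)\in E^*}\tr{\varphi}{y,P}
\end{gather*}
For $\theta=\Qu\varphi\Until\psi$ we set $\tr{\theta}{x,P}=\unf{x,P,\{x\}}$, where
\begin{align*}
(\Qu=\Ex)\quad \unf{x,P,X}&=\tr{\psi}{x,P}\vee\Bigl(\tr{\varphi}{x,P}\wedge\bigvee_{(x,y)\in E,\ y\notin X}\unf{y,P,X\cup\{y\}}\Bigr)\\
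(\Qu=\All)\quad \unf{x,P,X}&=\begin{cases}
\tr{\psi}{x,P} \qquad\text{if $x$ has a successor in $X$,}\\[.5ex]
\displaystyle\tr{\psi}{x,P}\vee\Bigl(\tr{\varphi}{x,P}\wedge\bigwedge_{(x,y)\in E}\unf{y,P,X\cup\{y\}}\Bigr)\quad\text{otherwise.}
\end{cases}
\end{align*}
\caption{The translation of Hossain and Laroussinie}
\label{tab-tr}
\end{table}

\subsection{Unfolding of the until operators}
\label{sec-unf}

Given a monotone map $f\colon 2^V\to 2^V$ and a set $X\subseteq V$, let $M_X$ be the least fixpoint of $Z\mapsto f(Z\setminus X)$. In particular,
\[
M_\emptyset=\mu f \qquad\text{and}\qquad M_X=f(M_X\setminus X).
\]
Here is the form of the reduction lemma~\cite{Koz83,Win91} that we need.

\begin{lemma}
\label{lem-tag}
For all $x\in V$ and $X\subseteq V$, we have $x\in M_X$ iff $x\in M_{X\cup\{x\}}$.
\end{lemma}

\begin{proof}
Let $N=M_{X\cup\{x\}}$. Since $f(M_X\setminus(X\cup\{x\}))\subseteq f(M_X\setminus X)=M_X$, we have $N\subseteq M_X$. Conversely, if $x\notin N$, then $f(N\setminus X)=f(N\setminus(X\cup\{x\}))=N$, so $M_X\subseteq N$ and $x\notin M_X$.
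\end{proof}

We can now prove the main theorem. It is stated for every formula and every environment, so it covers the subformulas of a fixed $\Phi$ considered in~\cite{HL20}.

\begin{theorem}[{\cite[Theorem~2]{HL20}}]
\label{thm-main}
For every finite Kripke structure $\K$, state $x$, environment $\eps$ and \QCTL\ formula $\theta$, the translation of Table~\ref{tab-tr} satisfies
\[
\K,x\models_\eps\theta \qquad\text{iff}\qquad v_\eps\models\tr{\theta}{x,\dom(\eps)} .
\]
\end{theorem}

\begin{proof}
We use induction on $\theta$, for all $x$ and $\eps$ at once, counting $\wedge$, $\mathbf{AX}$, $\mathbf{EF}$ and $\mathbf{AG}$ as constructors. Let $P=\dom(\eps)$. Every rule other than those for until transcribes the semantics of its operator. For $\exists p$, this is because the valuations that agree with $v_\eps$ outside $p^{x_0},\dots,p^{x_n}$ are exactly the $v_{\eps[p\mapsto W]}$ with $W\subseteq V$.

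Let $\theta=\Qu\varphi\Until\psi$, and take $f$ as in Lemma~\ref{lem-until}. We show by induction on $|V\setminus X|$ that, for all $x$,
\begin{equation}
\label{eq-inv}
v_\eps\models\unf{x,P,X} \qquad\text{iff}\qquad x\in M_X .
\end{equation}
Consider the set of states at which the recursive call succeeds:
\[
Z=\{y\in V\setminus X \mid v_\eps\models\unf{y,P,X\cup\{y\}}\}.
\]
By the outer induction hypothesis for $\varphi$ and $\psi$, both until rules say that $v_\eps\models\unf{x,P,X}$ iff $x\in f(Z)$. (This includes the first branch of the rule for $\All$: a state with a successor in $X$ is not in $\Pre_\All(Z)$, so only $\psi$ remains.) The inner induction hypothesis and Lemma~\ref{lem-tag} give
\[
Z=\{y\in V\setminus X \mid y\in M_{X\cup\{y\}}\}=M_X\setminus X ;
\]
when $X=V$ these sets are empty and no hypothesis is used. Hence $f(Z)=M_X$, which proves~\eqref{eq-inv}.

Finally, \eqref{eq-inv}, Lemma~\ref{lem-tag} and Lemma~\ref{lem-until} give in turn
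\[
v_\eps\models\tr{\theta}{x,P} \iff x\in M_{\{x\}} \iff x\in M_\emptyset \iff \K,x\models_\eps\theta. \qedhere
\]
\end{proof}

Taking $\eps$ empty, $\K,x\models\Phi$ iff the closed formula $\tr{\Phi}{x,\emptyset}$ is valid.

\begin{example}
Take the edges $x_0\to x_1$, $x_1\to x_0$, $x_0\to x_2$ and $x_2\to x_2$. Let $a$ hold everywhere and $b$ at $x_2$ only, and let $\theta=\Ex a\Until b$. Then $M_\emptyset=\{x_0,x_1,x_2\}$ and $M_{\{x_0\}}=M_{\{x_0,x_1\}}=\{x_0,x_2\}$. Thus $\unf{x_1,\emptyset,\{x_0,x_1\}}$ is false although $\theta$ holds at $x_1$. Marking $x_0$ as visited changes the answer at $x_1$ but, as Lemma~\ref{lem-tag} states, not at $x_0$.
\end{example}

\subsection{Reduction via pointers}
\label{sec-ptr}

The rules of Table~\ref{tab-tr} copy a subformula for each state at which it is evaluated. We avoid the copies by making the current state a variable. This amounts to the standard translation of \CTL\ into monadic second-order logic, with state variables written as Boolean vectors. Related devices are the singleton labellings of~\cite[Proposition~3.1]{LM14} and the bit vectors used for $\exists^1$ in~\cite{HL20}. The encoding below keeps the cost of each operator linear in $|\K|$.

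A \emph{pointer} is a tuple $s=(s_0,\dots,s_{n-1})$ of constants or of Boolean variables other than the $p^x$. Under a valuation $v$ it denotes the state $v(s)=x_i$, where $i$ is the first index with $s_i$ true, and $i=n$ if there is none. Every assignment denotes a state and every state is denoted by some assignment, so no uniqueness constraint is needed. Given formulas $(\alpha_x)_{x\in V}$, let $\Sel_s(x\mapsto\alpha_x)$ be the formula $R_0$ defined by
\[
R_n=\alpha_{x_n},\qquad R_i=(s_i\wedge\alpha_{x_i})\vee(\neg s_i\wedge R_{i+1})\quad(0\le i<n).
\]
Under $v$ it has the value of $\alpha_{v(s)}$, and its size is $O(\sum_x|\alpha_x|)$.

A tuple of variables $z=(z^x)_{x\in V}$ denotes the set $Z$ of states $x$ with $z^x$ true. The three formulas
\begin{gather*}
\mathsf{in}(s,z)=\Sel_s(x\mapsto z^x),\\
\mathsf{pre}_\Ex(s,z)=\Sel_s\Bigl(x\mapsto\bigvee_{(x,y)\in E}z^y\Bigr),\qquad
\mathsf{pre}_\All(s,z)=\Sel_s\Bigl(x\mapsto\bigwedge_{(x,y)\in E}z^y\Bigr)
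\end{gather*}
have size $O(|\K|)$. They say that $v(s)$ belongs to $Z$, $\Pre_\Ex(Z)$ and $\Pre_\All(Z)$ respectively. Table~\ref{tab-ptr} uses them to define a translation $T_P(\theta,s)$.

\begin{table}[ht]
\begin{align*}
T_P(p,s)&=\Sel_s(x\mapsto\tr{p}{x,P})\\
T_P(\neg\varphi,s)&=\neg T_P(\varphi,s)\\
T_P(\varphi\vee\psi,s)&=T_P(\varphi,s)\vee T_P(\psi,s)\\
T_P(\exists p.\varphi,s)&=\exists p^{x_0}\dots\exists p^{x_n}.\,T_{P\cup\{p\}}(\varphi,s)\\
T_P(\EX\varphi,s)&=\forall z.\Bigl(\bigl[\forall t.\,\bigl(T_P(\varphi,t)\Rightarrow\mathsf{in}(t,z)\bigr)\bigr]\Rightarrow\mathsf{pre}_\Ex(s,z)\Bigr)\\
T_P(\Qu\varphi\Until\psi,s)&=\forall z.\Bigl(\bigl[\forall t.\,\bigl(\beta\Rightarrow\mathsf{in}(t,z)\bigr)\bigr]\Rightarrow\mathsf{in}(s,z)\Bigr)\\
\text{where }\beta&=T_P(\psi,t)\vee\bigl(T_P(\varphi,t)\wedge\mathsf{pre}_\Qu(t,z)\bigr)
\end{align*}
\caption{The one-pass translation. The tuple $z$ and the pointer $t$ consist of fresh variables at each use of a rule.}
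\label{tab-ptr}
\end{table}

\begin{theorem}
\label{thm-linear}
Given a finite Kripke structure $\K$, a state $x$ and a \QCTL\ formula $\Phi$, one can build in polynomial time a closed prenex \QBF\ formula of size $O(|\K|\cdot|\Phi|)$ that is valid iff $\K,x\models\Phi$.
\end{theorem}

\begin{proof}
We show by induction on $\theta$ that, for every environment $\eps$ with domain $P$, every pointer $s$ and every valuation $v$ that agrees with $v_\eps$ on the variables $p^y$ with $p\in P$ and $y\in V$,
\[
v\models T_P(\theta,s)\qquad\text{iff}\qquad v(s)\in\sem{\theta}_\eps .
\]
The first four rules transcribe the semantics. In the last two, $Z$ ranges over all subsets of $V$ and $t$ over all states; as $z$ and $t$ are fresh, neither $v(s)$ nor any $p^y$ is affected.
\begin{itemize}
\item For $\EX\varphi$, the square bracket says that $\sem{\varphi}_\eps\subseteq Z$, by the induction hypothesis. The formula thus says that $v(s)\in\Pre_\Ex(Z)$ for every $Z\supseteq\sem{\varphi}_\eps$. By monotonicity, this means $v(s)\in\Pre_\Ex(\sem{\varphi}_\eps)$.
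\item For $\Qu\varphi\Until\psi$, the square bracket says that $f(Z)\subseteq Z$, with $f$ as in Lemma~\ref{lem-until}. The formula thus says that $v(s)$ lies in every such $Z$, that is, in $\mu f=\sem{\Qu\varphi\Until\psi}_\eps$.
\end{itemize}

Let $s$ be a constant pointer denoting $x$. Then $T_\emptyset(\Phi,s)$ is closed, and it is valid iff $\K,x\models\Phi$. Each rule adds $O(|\K|)$ symbols and translates each immediate subformula exactly once, so the size is $O(|\K|\cdot|\Phi|)$. Finally, rename the bound variables apart and move the quantifiers to the front with the usual Boolean laws. The only connectives are $\neg,\vee,\wedge,\Rightarrow$, so this at most dualises quantifiers and duplicates nothing. All these steps take polynomial time.
\end{proof}

Theorem~\ref{thm-linear} matches the size bound of the prenex reduction of~\cite{HL20}, but the formulas differ. On an input that is already prenex, their reduction adds only two quantifier blocks, whereas ours adds two for each temporal modality.

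\section{Conclusion}

The until rules of Hossain and Laroussinie compute least fixpoints tagged by the set of visited states. Once this is seen, their correctness theorem follows from the invariant~\eqref{eq-inv}, whose proof is the same for $\Ex\Until$ and $\All\Until$. Their linear size bound can likewise be reached by one induction on the formula. We have not revisited the individual pre-processing steps of~\cite{HL20}, which are separate statements from the main theorem. We have also not implemented the reduction of Section~\ref{sec-ptr}, and make no claim about its performance with \QBF\ solvers.

\appendix

\section{Proof of Lemma~\ref{lem-until}}
\label{app-until}

We include the classical argument for completeness.

\begin{proof}
Let $S=\sem{\Qu\varphi\Until\psi}_\eps$. Splitting off the first state of a path gives $f(S)\subseteq S$. Now assume $f(Z)\subseteq Z$, so that $\sem{\psi}_\eps\subseteq Z$. We show that $S\subseteq Z$.
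\begin{itemize}
\item $\Qu=\Ex$. A witness path reaches a $\psi$-state, which is in $Z$. Going backwards, each earlier state satisfies $\varphi$ and has a successor in $Z$, so it is in $Z$.
\item $\Qu=\All$. Every $\varphi$-state outside $Z$ has a successor outside $Z$. From $x\notin Z$ there is therefore a path that avoids $Z$, and hence $\psi$, either forever or up to and including a state where $\varphi$ fails. This path shows that $x\notin S$. \qedhere
\end{itemize}
\end{proof}

\end{document}
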